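# A Short Stability Proof for Geometric Adaptive Attitude Control on SO(3) with a State Inequality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability theorem of Kulumani, Poole and Lee for adaptive attitude control under a pointing constraint. The desired attitude is fixed and strictly feasible, and the disturbance is matched and linear in an unknown constant parameter. The controller is unchanged, and the gain condition is weaker than the original one. The Lyapunov function is a sum of three nonnegative terms, and one application of Young's inequality makes its derivative nonpositive. We obtain Lyapunov stability, together with convergence of the attitude and angular velocity error vectors and a bounded estimate for every solution that remains in the domain on which the gain condition is formulated. An explicit set of initial conditions is shown to produce such solutions. An example shows that convergence cannot be asserted for all initial conditions.

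## I. Introduction

A spacecraft or an aerial vehicle must often turn through a large angle while a sensor is kept away from a bright object. Kulumani, Poole and Lee [1] treated this problem directly on the special orthogonal group. They multiplied the trace error function of [2] by a logarithmic barrier, and combined the resulting gradient feedback with an adaptive law. Their main theorem [1, Proposition 5] states that, under a bound on one gain, the zero equilibrium is stable, the attitude and angular velocity error vectors converge to zero, and the disturbance estimate is bounded. The work has a journal version [3], which we have not been able to consult, so our comparisons refer to [1].

The usual analysis of such controllers adds a term $c\,Je_\Omega\cdot e_R$ to the energy [1], [4], [5]. Since this term has no sign, the Lyapunov function must be shown to be positive. In the unconstrained problems of [4], [5], this is done by comparing the error function with $\|e_R\|^2$ and testing a matrix for definiteness. Another matrix is then tested for the derivative. In [1], the derivative is treated in the same way, after a computation of Frobenius norms, but the Lyapunov function is bounded only from above. The lower bound needed for stability is not supplied.

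Other analyses concern different control systems. A Lyapunov function with nonnegative terms is used in [6] for integral control on Lie groups. There the bias is constant, the integrator is driven by the proportional-derivative input, and the integral gain is restricted. A barrier of the type in [1] is combined with sliding mode control in [7].

This paper analyzes the controller of [1] in terms of the composite error $s=e_\Omega+ce_R$. The idea comes from the adaptive control of manipulators. The composite error is due to Slotine and Li [8]. Spong, Ortega and Kelly [9] added a position term to the Lyapunov function to cancel a cross term, and Sadegh and Horowitz [10] dominated uncompensated terms by feedback. The controller of [1] lacks the feedforward term $-cJ\dot e_R$ of a Slotine–Li design. We observe that a suitable weight on the error function cancels, at once, the cross term of the feedback and the cross term produced by estimating this missing term.

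As a result, the proof needs no matrix test, no comparison between the error function and $\|e_R\|^2$, and no information on critical points. It consists of Appendices A and B, and it uses no lemma of [1]. Beyond basic facts on differential equations, it uses only Barbalat's lemma.

The scope of the theorem needs one comment. The statement in [1] names no set of initial conditions, but its gain condition and its proof refer to a domain $D$ of attitudes. We prove convergence for every solution that remains in $D$, and we give an explicit condition for remaining there. If the statement is read as a claim about all initial conditions, it is false, as shown in Section IV.

## II. Problem Formulation

### A. Attitude Dynamics

The attitude $R\in\mathsf{SO}(3)$ and the body angular velocity $\Omega\in\mathbb R^3$ evolve according to

$$J\dot\Omega+\Omega\times J\Omega=u+W(R,\Omega)\Delta,\qquad \dot R=R\hat\Omega. \tag{1}$$

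Here $u$ is the control moment, and the inertia matrix $J$ is symmetric and positive definite, with largest eigenvalue $\lambda_M$. The function $W$ is known, continuous and bounded, with values in $\mathbb R^{3\times p}$. The constant $\Delta\in\mathbb R^p$ is unknown, with $\|\Delta\|\le B_\Delta$.

The hat map is defined by $\hat xy=x\times y$, and its inverse is denoted by $\vee$. We write $e_1,e_2,e_3$ for the standard basis, $\|\cdot\|$ for the 2-norm, and $\|\cdot\|_F$ for the Frobenius norm.

### B. State Inequality Constraint

Let $r$ be a unit vector fixed in the body, let $v$ be a unit vector fixed in the inertial frame, and let $0\le\theta\le\pi/2$. The constraint is $r^TR^Tv\le\cos\theta$. Define its margin and the strictly feasible set by

$$d(R)=\cos\theta-r^TR^Tv,\qquad \mathcal F=\{R\in\mathsf{SO}(3)\mid d(R)>0\}.$$

The desired attitude $R_d\in\mathcal F$ is constant. Throughout, a solution is a maximal forward solution with attitude in $\mathcal F$. Uniqueness of solutions is not needed.

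## III. Attitude Control on SO(3) with Inequality Constraints

Let $G=\mathrm{diag}[g_1,g_2,g_3]$ with $g_i>0$, and let $\alpha>0$. The error function and the error vectors of [1] are

$$\Psi=AB,\qquad e_R=Be_{R_A}+Ae_{R_B},\qquad e_\Omega=\Omega,$$

where

$$A=\tfrac12\mathrm{tr}[G(I-R_d^TR)],\qquad B=1-\frac1\alpha\ln\frac{d}{1+\cos\theta},$$

$$e_{R_A}=\tfrac12(GR_d^TR-R^TR_dG)^\vee,\qquad e_{R_B}=\frac{r\times R^Tv}{\alpha d}.$$

These functions of $R$ are smooth on $\mathcal F$, and $\dot R$ is linear in $e_\Omega$. Hence $\dot e_{R_A}=Ee_\Omega$ and $\dot e_{R_B}=Fe_\Omega$ for continuous matrices $E(R)$ and $F(R)$.

**Proposition 1 (Attitude Error Function).** *Let $g=\frac12\mathrm{tr}[G]$, and define*

$$\mathcal H(R)=B\|E\|+2\|e_{R_A}\|\|e_{R_B}\|+A\|F\|. \tag{2}$$

*The following hold on $\mathcal F$.*

*(i) $\Psi\ge A\ge\frac14(\min_i g_i)\|R-R_d\|_F^2$, and $\Psi$ and $e_R$ vanish at $R_d$.*

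*(ii) $\dot\Psi=e_R\cdot e_\Omega$ and $\|\dot e_R\|\le\mathcal H(R)\|e_\Omega\|$.*

*(iii) $\|e_{R_A}\|\le g$, $\ \|E\|\le g$, $\ \|e_{R_B}\|\le\dfrac1{\alpha d}$, and $\|F\|\le\dfrac{1+d}{\alpha d^2}$.*

*Proof:* See Appendix A.

### A. Adaptive Control

Let $D$ be an open neighborhood of $R_d$ whose closure lies in $\mathcal F$, and let $H>0$ be a constant such that

$$\|\dot e_R\|\le H\|e_\Omega\|\quad\text{whenever } R\in D. \tag{3}$$

By Proposition 1(ii), any upper bound of $\mathcal H$ on $D$ will do, and one exists by compactness. This is the constant of [1], where $H$ is defined by the expression (2) on the domain

$$D=\{R\in\mathcal F\mid \Psi<\psi,\ r^TR^Tv<\beta\},$$

with $\psi>0$ and $r^TR_d^Tv<\beta<\cos\theta$. For this domain, put $\delta=\cos\theta-\beta$. Proposition 1(iii) then gives the explicit choice

$$H=g\Big(1+\frac1\alpha\ln\frac{1+\cos\theta}{\delta}\Big)+\frac{2g}{\alpha\delta}+\frac{\psi(1+\delta)}{\alpha\delta^2}. \tag{4}$$

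For positive gains $k_R,k_\Omega,k_\Delta,c$, the control input and the update law of [1] are

$$u=-k_Re_R-k_\Omega e_\Omega+\Omega\times J\Omega-W\bar\Delta,\qquad \dot{\bar\Delta}=k_\Delta W^T(e_\Omega+ce_R). \tag{5}$$

Define

$$s=e_\Omega+ce_R,\qquad e_\Delta=\Delta-\bar\Delta,\qquad h=c\lambda_MH,\qquad \kappa=k_R+c(k_\Omega-h),$$

and consider the Lyapunov function

$$\mathcal V=\frac12s\cdot Js+\kappa\Psi+\frac1{2k_\Delta}\|e_\Delta\|^2. \tag{6}$$

**Proposition 2 (Adaptive Attitude Control).** *Let $D$ and $H$ be as in (3). Suppose that the gains satisfy the condition of [1],*

$$0<c<\frac{4k_Rk_\Omega}{k_\Omega^2+4k_R\lambda_MH}, \tag{7}$$

*or only the weaker condition*

$$c\lambda_MH<k_\Omega,\qquad c^2\lambda_MH<2k_R. \tag{8}$$

*Then the system (1), (5) has the following properties.*

*(i) The equilibrium $(R,e_\Omega,e_\Delta)=(R_d,0,0)$ is stable in the sense of Lyapunov.*

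*(ii) Every solution whose attitude remains in $D$ exists for all $t\ge0$. Along it, $e_R,e_\Omega\to0$ as $t\to\infty$, and $\|\bar\Delta\|\le B_\Delta+\sqrt{2k_\Delta\mathcal V(0)}$.*

*(iii) The constant $m=\inf_{\mathcal F\setminus D}\Psi$ is positive. If $\mathcal V(0)<\kappa m$, then the attitude remains in $D$, so the constraint is satisfied and (ii) applies.*

*Proof:* See Appendix B.

This contains the main theorem of [1], where the factor $4k_R$ in (7) is misprinted as "$4k-R$". The assumptions made there, that the $g_i$ are distinct and that $\psi<\min_{i\ne j}(g_i+g_j)$, are not needed. Appendix B uses only the smoothness of $\Psi$, Proposition 1(i), the identity $\dot\Psi=e_R\cdot e_\Omega$, and (3). It therefore also covers the error function $A[1+\sum_j(B_j-1)]$ proposed in [1] for several constraints, with $\mathcal F$ the intersection of the strictly feasible sets.

At $R_d$, the formulas of Appendix A give $\dot e_R=\frac12B(R_d)(\mathrm{tr}[G]I-G)e_\Omega$, and this matrix is invertible. Thus $e_R$ is a local coordinate near $R_d$. Stability may then be expressed in terms of $e_R$, and $R\to R_d$ for all solutions starting sufficiently near the equilibrium. As in the theorem of [1], the conclusion for the other solutions in (ii) is $e_R\to0$. We make no claim about the remaining critical points of $\Psi$.

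Two of the closed-form estimates offered in [1, Proposition 4] for evaluating (2) do not hold in general. The estimate for $e_{R_B}$ vanishes at $\theta=0$, and the estimate for $F$ scales as $\alpha^{-2}$ although $F$ scales as $\alpha^{-1}$. Formula (4) can be used instead. The number obtained from the printed estimates is nevertheless at least $\sqrt2\,gB(R_d)$, whereas $\mathcal H(R_d)\le gB(R_d)$. It therefore satisfies (3) on some neighborhood of $R_d$, and Proposition 2 applies to it on that neighborhood.

### B. Large Initial Errors

Since $D$ need not be small, any compact set of strictly feasible initial states can be handled by reducing $c$.

**Proposition 3 (Large Initial Errors).** *Fix $k_R,k_\Omega,k_\Delta>0$ and a compact set $K\subset\mathcal F\times\mathbb R^3\times\mathbb R^p$. For all sufficiently small $c>0$, every solution with initial value $(R,e_\Omega,e_\Delta)\in K$ exists for all $t\ge0$ and satisfies the constraint. Along it, $e_R,e_\Omega\to0$ and $\bar\Delta$ is bounded.*

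*Proof:* See Appendix C.

When $W=0$, the gain $c$ does not affect the motion and may be chosen separately for each initial state. Hence, for the disturbance-free controller of [1, Proposition 3], the constraint holds and $e_R,e_\Omega\to0$ from every initial state with $R(0)\in\mathcal F$.

## IV. Example

We now show that, for given gains, some restriction on the solutions is necessary. Let

$$J=W=R_d=I,\qquad r=e_1,\qquad v=-e_1,\qquad \theta=\pi/2, \tag{9}$$

with any $G$ and $\alpha$ as in Section III.

**Proposition 4 (Divergent Solution).** *Consider (9) with any $k_R,k_\Omega,c>0$, and let $k_\Delta=k_R(k_\Omega+2)/c$. Then the system (1), (5) has a solution with $R(0)=R_d$ that exists for all $t\ge0$ and satisfies $\|e_R\|+\|e_\Omega\|\to\infty$.*

*Proof:* See Appendix D.

Condition (7) does not involve $k_\Delta$, so it holds in this example for small $c$, whatever value is assigned to $H$. The solution starts in $D$ with a large angular velocity and a large estimation error, and by Proposition 2(ii) it must leave $D$.

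## V. Conclusions

The adaptive attitude controller of [1] admits a Lyapunov function that is visibly nonnegative and whose derivative is controlled by one scalar inequality. Under a gain condition weaker than the original one, this proves stability of the desired equilibrium. It also proves convergence of $e_R$ and $e_\Omega$, with a bounded estimate, for all solutions that remain in the chosen domain. An explicit sublevel set consists of such solutions, and the restriction on the solutions cannot be dropped.

## Appendix

### A. Proof of Proposition 1

Put $q=R^Tv$ and $q_i=R^TR_de_i$. Since $(x\times y)^\wedge=yx^T-xy^T$, the definitions become

$$A=\tfrac12\sum_ig_i(1-e_i\cdot q_i),\qquad e_{R_A}=\tfrac12\sum_ig_i\,q_i\times e_i,\qquad d=\cos\theta-r\cdot q.$$

We have $1-e_i\cdot q_i=\frac12\|(R-R_d)e_i\|^2$, and $B\ge1$ because $d\le1+\cos\theta$. Both $A$ and $e_{R_A}$ vanish at $R_d$. This shows (i).

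From (1), $\dot q=q\times e_\Omega$ and $\dot q_i=q_i\times e_\Omega$. The scalar triple product gives

$$\dot A=e_{R_A}\cdot e_\Omega,\qquad \dot d=-(r\times q)\cdot e_\Omega,\qquad \dot B=e_{R_B}\cdot e_\Omega.$$

The product rule applied to $\Psi$ and $e_R$ now shows (ii).

Finally, $q$ and $q_i$ are unit vectors, and $\|\dot q\|$, $\|\dot q_i\|$ and $|\dot d|$ are at most $\|e_\Omega\|$. Thus (iii) is read off from the formulas for $e_{R_A}$ and $e_{R_B}$ and from their derivatives

$$\dot e_{R_A}=\tfrac12\sum_ig_i\,\dot q_i\times e_i,\qquad \dot e_{R_B}=\frac{r\times\dot q}{\alpha d}-\frac{\dot d\,(r\times q)}{\alpha d^2}.\qquad\blacksquare$$

### B. Proof of Proposition 2

Condition (7) says that $1/c>k_\Omega/(4k_R)+\lambda_MH/k_\Omega$. The right side is at least $\lambda_MH/k_\Omega$. By the inequality of arithmetic and geometric means, used similarly in [5], it is also at least $\sqrt{\lambda_MH/k_R}$. So (7) implies (8), that is, $h<k_\Omega$ and $ch<2k_R$. In particular $\kappa>0$, and each term of (6) is nonnegative.

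From (1) and (5),

$$J\dot s=-k_Re_R-k_\Omega e_\Omega+cJ\dot e_R+We_\Delta,\qquad \dot e_\Delta=-k_\Delta W^Ts.$$

The terms containing $W$ cancel in $\dot{\mathcal V}$. Using $\dot\Psi=e_R\cdot e_\Omega$ and $\kappa-k_R-ck_\Omega=-ch$, we obtain

$$\dot{\mathcal V}=-k_\Omega\|e_\Omega\|^2-ck_R\|e_R\|^2-ch\,e_R\cdot e_\Omega+c\,s\cdot J\dot e_R.$$

While $R\in D$, the bound (3) and Young's inequality give

$$c\,s\cdot J\dot e_R\le\frac h2\big(\|s\|^2+\|e_\Omega\|^2\big)=h\|e_\Omega\|^2+ch\,e_R\cdot e_\Omega+\frac{c^2h}2\|e_R\|^2.$$

The cross terms cancel, and

$$\dot{\mathcal V}\le-(k_\Omega-h)\|e_\Omega\|^2-c\Big(k_R-\frac{ch}2\Big)\|e_R\|^2\le0. \tag{10}$$

To show (ii), note that $\mathcal V(t)\le\mathcal V(0)$ bounds $s$ and gives the stated bound on $\bar\Delta$. The closure of $D$ is a compact subset of $\mathcal F$, so $e_R$ and $e_\Omega=s-ce_R$ are bounded. The state thus stays in a compact subset of the state space. Hence the solution exists for all $t\ge0$, and $\dot e_R,\dot e_\Omega$ are bounded. Integrating (10) shows that $\|e_R\|^2$ and $\|e_\Omega\|^2$ are integrable. Barbalat's lemma [11, Lemma 8.2] states that a uniformly continuous function on $[0,\infty)$ with a convergent integral tends to zero. Therefore $e_R,e_\Omega\to0$.

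To show (iii), note that $m>0$ by Proposition 1(i). If $\mathcal V(0)<\kappa m$, then $\Psi(R(0))<m$, so $R(0)\in D$. At a first time $T$ with $R(T)\notin D$, (10) would give $\kappa m\le\kappa\Psi(R(T))\le\mathcal V(T)\le\mathcal V(0)$, a contradiction.

To show (i), note that $\mathcal V$ is continuous and vanishes at the equilibrium. For initial states near it, (iii) and (10) keep $\mathcal V$ small for all time. By (6) and Proposition 1(i), this keeps $R-R_d$, $s$ and $e_\Delta$ small, and hence also $e_R$ and $e_\Omega=s-ce_R$. $\blacksquare$

### C. Proof of Proposition 3

Choose $\psi>0$ such that

$$\tfrac12s\cdot Js+(k_R+k_\Omega)\Psi+\tfrac1{2k_\Delta}\|e_\Delta\|^2<k_R\psi$$

on $K$ for all $c\in[0,1]$, and let $D=\{R\in\mathcal F\mid\Psi<\psi\}$. As $d\to0$, we have $B\to\infty$, while $A$ stays away from zero because $d(R_d)>0$. So the closure of $D$ lies in $\mathcal F$, and $m\ge\psi$.

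Fix $H$ satisfying (3), and take any $c\in(0,1]$ satisfying (8). Then $k_R<\kappa\le k_R+k_\Omega$, so $\mathcal V(0)<k_R\psi<\kappa m$ on $K$. Proposition 2(iii) applies. $\blacksquare$

### D. Proof of Proposition 4

Consider motions with $R=\exp(\phi\hat e_3)$, $\Omega=\omega e_3$ and $e_\Delta=ze_3$. For these, $d=\cos\phi$, and we take $|\phi|<\pi/2$. Substitution gives $\Psi=U(\phi)$ and $e_R=U'(\phi)e_3$, where

$$U(\phi)=\frac{g_1+g_2}2(1-\cos\phi)\Big(1-\frac1\alpha\ln\cos\phi\Big).$$

Since $\phi\sin\phi\ge1-\cos\phi$ and $\phi\tan\phi\ge0$, we have $\phi U'\ge U$. The closed loop reduces to

$$\dot\phi=\omega,\qquad\dot\omega=-k_RU'-k_\Omega\omega+z,\qquad\dot z=-k_\Delta(\omega+cU').$$

Put $\mu=k_\Omega+2$, $\gamma=k_\Delta+2\mu$ and $y=z-\mu\omega$. As $ck_\Delta=\mu k_R$,

$$\dot\omega=-k_RU'+2\omega+y,\qquad\dot y=-\mu y-\gamma\omega.$$

Start from $\phi(0)=y(0)=0$. The variable $\eta=y+\gamma\phi$ satisfies $\dot\eta=\mu(\gamma\phi-\eta)$ and $\eta(0)=0$. Hence $|\eta|\le\gamma\pi/2$ and $|y|\le\gamma\pi$, so that

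$$\tfrac12(y^2+\phi^2)\le C,\qquad C=\tfrac{\pi^2}2\big(\gamma^2+\tfrac14\big).$$

The energy $\mathcal E=\frac12\omega^2+k_RU$ satisfies $\dot{\mathcal E}=2\omega^2+y\omega\le5\mathcal E+C$, so it is bounded on finite intervals. Since $U\to\infty$ as $|\phi|\to\pi/2$, the solution exists for all $t\ge0$.

For $L=\mathcal E-\phi\omega$, differentiation gives

$$\dot L-L=\tfrac12(\omega+y-\phi)^2+k_R(\phi U'-U)-\tfrac12(y^2+\phi^2)\ge-C.$$

Choose $\omega(0)^2>2C$. Then $L(t)-C\ge(L(0)-C)e^t\to\infty$. Since $L\le\frac12\omega^2+\frac\pi2(k_R|U'|+|\omega|)$, it follows that $\|e_R\|+\|e_\Omega\|=|U'|+|\omega|\to\infty$. $\blacksquare$
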